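\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bJ}{\bar J}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\LARGE\bf The Sharp Price of Packet Loss in Event-Triggered LQG Control of Plants with Spectral Radius at Most One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an i.i.d.\ erasure channel with success probability $p$ can increase the cost of event-triggered linear-quadratic Gaussian (LQG) control. Hashemi and Maity recently gave ratio bounds that depend on the optimal schedules, and their upper bound can diverge with the horizon. We keep their certainty-equivalent controller and study the long-run average scheduling cost, under stationary weights, for plants of order $n$ with spectral radius at most one. After subtracting the estimation cost that remains when every step is attempted, the worst-case ratio to the best fixed lossless schedule is $\gamma(p)n+O(\ln n)$ for each fixed $p\in(0,1)$. The constant $\gamma(p)$ is determined by an explicit scalar equation and lies between $0.8/p$ and $2.2/p$. Fixed schedules achieve the upper bound, while the lower bound holds for every causal scheduler. For $p>8/9$ the worst-case ratio is exactly $n$ for all large $n$. We also construct plants in the same class on which their model predictive control (MPC) scheduler costs $\Omega(n/\ln n)$ times as much as a retransmission rule that ignores the state.
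\end{abstract}

\section{INTRODUCTION}
A networked control loop pays for each transmission, and on a wireless link it also pays for those that never arrive. Event-triggered control lowers this expense by skipping updates of little value \cite{heemels}. For linear plants with quadratic costs, certainty equivalence turns the design into a scheduling problem for the estimation error \cite{molin}. A basic question is how much more expensive this problem becomes when packets can be lost.

Since a delivery takes $1/p$ attempts on average, one might expect a factor of about $1/p$. However, losses also delay deliveries, and the error keeps growing during the delay. For unstable plants this produces a critical success probability \cite{sinopoli}. Structural results for scheduling with packet drops appear in \cite{leong}, and the effect of irregular update intervals on scalar plants is studied in \cite{etcibasi}. These results do not give a worst-case cost ratio between lossy and lossless links.

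The closest work is that of Hashemi and Maity \cite{HM}, which extends their lossless formulation \cite{HM0}. They express the cost of a send/skip sequence in closed form, minimize it by mixed-integer programming, and use the minimizer either once (one-shot) or in a receding horizon (MPC). Their Theorem~2 bounds the ratio of the lossy optimum to the lossless one in terms of the optimal schedules. Its upper bound grows linearly with the horizon even for a single integrator (Remark~\ref{rem:compare}).

In this work, we determine how far such a guarantee can be improved. We use the controller of \cite{HM}, stationary weights, long-run averages, and plants of order $n$ with spectral radius at most one. Let $\bJ_p$ and $\bJ_1$ be the optimal one-shot costs with and without losses. Let $\Phi_p$ be the estimation cost when every step is attempted. We prove
\[
\bJ_p\le \Phi_p+\bigl(\gamma(p)\,n+O(\ln n)\bigr)\bJ_1
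\]
for an explicit $\gamma(p)$. We then show that $\gamma(p)$ cannot be lowered, even by a scheduler that sees the state and the acknowledgments. For one-shot schedules it cannot be lowered even when $\Phi_p$ is negligible. The constant equals one exactly when $p\ge8/9$, so further gains in reliability do not reduce the worst case to leading order. Finally, we show that re-solving the program at every step can lose a factor $\Omega(n/\ln n)$ against plain retransmission.

The upper bound needs control of an impulse response beyond a window of $N$ samples. For $N=n$ this is the subject of Tur\'an's first main theorem \cite{turan}. For sparse Fourier sums on a continuous window, see Chen and Price \cite{chenprice} and the Chebyshev-scale bound of Zhang \cite{zhang}. We need the exact exponential rate at each ratio $N/n$, and we prove that estimate directly. Its weight is modeled on the extremal problem for polynomials with a prescribed zero on the unit circle \cite{lsv}. Its proof quantifies the principle that a Toeplitz operator whose unimodular symbol has increasing argument is injective; cf.\ \cite{mp}.

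Section~\ref{sec:problem} states the model, and Section~\ref{sec:control} describes the controller and the error weights it can produce. Section~\ref{sec:comm} contains the bounds. Section~\ref{sec:example} gives a numerical example and Section~\ref{sec:conclusion} concludes.

\textit{Notation.} We write $\|x\|_Q^2=x^\top Qx$, $q=1-p$ and $\ell=\ln(1/q)$, with $0^0=1$. Asymptotic notation refers to $n\to\infty$ with $p$ fixed, unless another limit is named. Implied constants may depend on $p$.

\section{Problem Formulation}\label{sec:problem}
The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb{R}^n,
\end{equation}
where $x_0$ is known and the $w_k$ are i.i.d.\ $\mathcal N(0,\Sigma^w)$ with $\Sigma^w\succeq0$. We call the plant \emph{nonexplosive} if $A$ has spectral radius at most one. Jordan blocks on the unit circle are allowed.

At time $k$ the scheduler chooses $\theta_k\in\{0,1\}$. The controller receives $x_k$ if $\theta_k\delta_k=1$, which we call a \emph{delivery}. The $\delta_k$ are i.i.d.\ Bernoulli$(p)$ and independent of the noise. A \emph{causal} scheduler may use $x_0,\dots,x_k$, the outcomes of its earlier attempts, and private randomness. The objective is
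\begin{equation}\label{eq:lqg}
\E\Bigl[\sum_{k=0}^{T-1}\bigl(\|x_k\|_Q^2+\|u_k\|_R^2+\lambda\theta_k\bigr)+\|x_T\|_P^2\Bigr],
\end{equation}
with $Q\succeq0$, $R\succ0$ and $\lambda>0$. We take the terminal weight $P\succeq0$ to solve the algebraic Riccati equation
\begin{equation}\label{eq:are}
\begin{gathered}
P=A^\top PA+Q-L^\top SL,\\
S=R+B^\top PB,\qquad L=S^{-1}B^\top PA .
\end{gathered}
\end{equation}
This makes the gains stationary.

\section{Certainty-Equivalent Controller}\label{sec:control}
Throughout, the controller is that of \cite{HM}. It applies $u_k=-L\hat x_k$, where $\hat x_0=x_0$, $\hat x_k=x_k$ at a delivery, and $\hat x_k=A\hat x_{k-1}+Bu_{k-1}$ otherwise. The error $e_k=x_k-\hat x_k$ satisfies
\[
e_k=(1-\theta_k\delta_k)e_k^s,\qquad e_k^s=Ae_{k-1}+w_{k-1},\qquad e_0^s=0 .
\]
Let $\Gamma=L^\top SL$. By completing squares, \eqref{eq:lqg} equals a constant plus the \emph{scheduling cost}
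\begin{equation}\label{eq:sched}
\E\sum_{k=0}^{T-1}\bigl(\|e_k\|_\Gamma^2+\lambda\theta_k\bigr).
\end{equation}
As in \cite{HM}, all ratios refer to this cost. Define
\begin{equation}
\begin{gathered}
f_j=\tr\bigl(\Gamma A^j\Sigma^w(A^j)^\top\bigr),\\
F_N=\sum_{j=0}^{N-1}f_j,\qquad \Phi_p=\sum_{j\ge0}q^{j+1}f_j .
\end{gathered}
\end{equation}
We call $\Phi_p$ the \emph{floor}. It is the average estimation cost when every step is attempted, and it is finite for nonexplosive plants.

The matrix $\Gamma$ is not a free parameter, so our examples must come from actual LQG problems. The next statement takes care of this.

\begin{proposition}[Realization of error weights]\label{prop:real}
Let $A$ be invertible and $(A,C)$ observable. There exist $B$, $Q\succ0$, $R\succ0$ and a stabilizing solution $P$ of \eqref{eq:are} with $\Gamma=C^\top C$. In particular, for every real polynomial $g$ of degree $m$, some nonexplosive problem of order $m+1$ with $\Sigma^w$ of rank one has $f_j=g(j)^2$.
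\end{proposition}
\begin{proof}
Put $M=CA^{-1}$. The pair $(A,M)$ is observable, so there are $K_o$ and $X\succ0$ with $X\succ(A-K_oM)^\top X(A-K_oM)$. Hence $X-A^\top XA$ is positive definite on $\ker M$. After scaling $X$ by a small positive number,
\[
Q:=X-A^\top XA+M^\top M\succ0 .
\]
Set $P=X+M^\top M$, $B=P^{-1}M^\top$ and $R=I-MP^{-1}M^\top\succ0$. Then $S=I$, $L=C$, and \eqref{eq:are} holds by substitution. The solution is stabilizing because $P,Q\succ0$.

For the last claim, let $A$ be the upper Jordan block of size $m+1$ at $1$, and let $C=(1,0,\dots,0)$. Take $\Sigma^w=bb^\top$, where $b=(g(0),\Delta g(0),\dots,\Delta^mg(0))^\top$ lists the forward differences. Newton's formula gives $CA^jb=g(j)$.
\end{proof}

\section{Communication Protocols and the Price of Packet Loss}\label{sec:comm}
For a fixed sequence $\Theta$, let $c_{t,\tau}=\sum_{s=\tau}^t\theta_s$. By \cite[Prop.~2]{HM}, its cost from time $k$ on, given $e_k^s=e$, is
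\begin{align}
J_p(\Theta,k\mid e)={}&\lambda\sum_{t=k}^{T-1}\theta_t+\sum_{t=k}^{T-1}q^{c_{t,k}}\|A^{t-k}e\|_\Gamma^2\nonumber\\
&+\sum_{k<\tau\le t<T}q^{c_{t,\tau}}f_{t-\tau}.\label{eq:program}
\end{align}
The one-shot scheduler minimizes \eqref{eq:program} at $k=0$. The MPC scheduler minimizes it at every $k$, with ties broken arbitrarily, and applies the first decision.

Divide \eqref{eq:sched} by $T$ and take the limit superior as $T\to\infty$. We denote the result by $\bJ_p$ for the one-shot scheduler, by $\bJ_p^{\rm MPC}$ for MPC, and by $\bJ_p^{\rm opt}$ for the infimum over causal schedulers. The remainder of an optimal plan stays feasible at the next step, so the usual induction for open-loop feedback control \cite{bertsekas} gives
\begin{equation}\label{eq:order}
\bJ_p^{\rm opt}\le\bJ_p^{\rm MPC}\le\bJ_p .
\end{equation}
The \emph{price of packet loss} is
\begin{equation}
\kappa_n(p)=\sup\frac{\bJ_p-\Phi_p}{\bJ_1},
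\end{equation}
taken over all nonexplosive problems of order $n$ and all $\lambda>0$ with $\bJ_1>0$. We define $\kappa_n^{\rm MPC}$ and $\kappa_n^{\rm opt}$ by replacing $\bJ_p$ in the numerator. The floor must be subtracted, because $\bJ_1\le\lambda$ vanishes as $\lambda\to0$ while $\Phi_p$ does not.

\begin{proposition}[Average costs]\label{prop:avg}
Let $p\in(0,1)$ and $\Phi_p<\infty$.

\emph{(a)} For every $N\ge0$, $\bJ_1\le\lambda/(N+1)+F_N$. Moreover, either $\bJ_p\le\bJ_1$, or some integer $h\ge1$ satisfies
\begin{equation}\label{eq:h}
\lambda\le h\bJ_1,\qquad F_{h-1}\le\bJ_1 .
\end{equation}

\emph{(b)} We have $\bJ_p\le\Phi_p+\lambda$. For every $r\in[0,1]$ and $N\ge0$,
\begin{equation}\label{eq:balanced}
\bJ_p\le\lambda r+F_N+q^{-1}\sum_{j\ge N}q^{r(j+1)}f_j .
\end{equation}
In the other direction,
\begin{equation}\label{eq:jensen}
\bJ_p\ge\inf_{r\in[0,1]}\Bigl\{\lambda r+\sum_{j\ge0}q^{r(j+1)}f_j\Bigr\}.
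\end{equation}

\emph{(c)} If $\Sigma^w$ has rank one and $\Phi_p>0$, then
\begin{equation}\label{eq:causal}
\bJ_p^{\rm opt}\ge\Phi_p+\lambda\Bigl(1-\sqrt{q\lambda/(p\Phi_p)}\Bigr).
\end{equation}
\end{proposition}
\begin{proof}
(a) Without losses, the attempts cut the horizon into cycles that start with zero error. A cycle of length $h$, together with one attempt, costs $h\mathcal J(h)$, where $\mathcal J(h)=(\lambda+\sum_{i<h}F_i)/h$. Thus every schedule costs at least $T\inf_h\mathcal J(h)-\lambda$. Periodic schedules show that $\bJ_1=\inf_h\mathcal J(h)$, and $h=N+1$ gives the first claim.

Suppose the infimum is attained at $h$. Then $\lambda\le h\bJ_1$. Also $F_0=0$, and for $h\ge2$ we have $F_{h-1}=h\mathcal J(h)-(h-1)\mathcal J(h-1)\le\bJ_1$. If the infimum is not attained, it equals $\sum_jf_j$, which bounds the average cost of never attempting on any channel.

(b) Attempting at every step costs $\Phi_p+\lambda$. The regular sequence $\theta_t=\lfloor r(t+1)\rfloor-\lfloor rt\rfloor$ (cf.\ \cite{hajek}) has $c_{t,\tau}\ge r(t-\tau+1)-1$, which gives \eqref{eq:balanced}.

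Now let an optimal schedule make $r_TT$ attempts. There are $T-1-j$ intervals $[\tau,\tau+j]$ in \eqref{eq:program}, and their counts sum to at most $(j+1)r_TT$. By Jensen's inequality they contribute at least
\[
(T-1-j)\,f_j\,q^{(j+1)r_TT/(T-1-j)}.
\]
Divide by $T$, pass to a subsequence with $r_T\to r$, and apply Fatou's lemma to obtain \eqref{eq:jensen}.

(c) Let $Y_T=0$, $Y_k=\Gamma+qA^\top Y_{k+1}A$ and $V_k=q\|e_k^s\|_{Y_k}^2$. Given the history up to and including $\theta_k$, the mean of $\|e_k\|_\Gamma^2+\lambda\theta_k+V_{k+1}-V_k$ is
\[
q\tr(Y_{k+1}\Sigma^w)+\lambda\theta_k+(1-\theta_k)\,p\|e_k^s\|_{Y_k}^2 .
\]
Since $V_0=V_T=0$, the cost \eqref{eq:sched} is at least
\[
\sum_{k=0}^{T-1}\Bigl(q\tr(Y_{k+1}\Sigma^w)+\E\min\{\lambda,\,p\|e_k^s\|_{Y_k}^2\}\Bigr).
\]
Write $w_{k-1}=bZ$ with $Z\sim\mathcal N(0,1)$, and put $y_k=b^\top Y_kb$. Then $\|e_k^s\|_{Y_k}^2\ge y_k(Z+z_0)^2$, where $z_0$ depends only on $e_{k-1}$. Because $\Pr(|Z+z_0|\le t)\le t$ for $t\ge0$, the expected minimum is at least $\lambda(1-\sqrt{\lambda/(py_k)})$ whenever $k\ge1$ and $y_k>0$. Finally, $qy_k\to\Phi_p$ as $T-k\to\infty$.
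\end{proof}

By \eqref{eq:h}, a lossless schedule controls only the first $h-1$ terms of $(f_j)$. By \eqref{eq:balanced}, losses expose all later terms. We therefore need to know how fast they can grow. For $\beta\ge1$ and $|z|<1$, let
\[
\mu(z)=\frac{1+z}{1-z},\qquad \nu(z)=\sqrt{\mu(z)^2+\beta^2-1},
\]
using the principal root, and define
\begin{equation}\label{eq:G}
G_\beta(z)=\int_{-1}^z\frac{\nu(s)-\beta}{2s}\,ds .
\end{equation}
Since $\re\mu>0$ and $\nu(0)=\beta$, this function is analytic in the unit disc. For real $z$,
\begin{equation}\label{eq:Gclosed}
G_\beta=\ln(\mu+\nu)+\beta\ln\frac{\mu+1}{\beta\mu+\nu}+\frac{\beta-1}{2}\ln(\beta^2-1),
\end{equation}
where the last term is zero at $\beta=1$. Indeed, both sides vanish as $z\to-1$ and have $\mu$-derivative $(\nu-\beta)/(\mu^2-1)$. In particular, $G_1(z)=\ln(2/(1-z))$.

\begin{proposition}[Growth function]\label{prop:G}
\emph{(a)} $G_\beta$ is increasing on $(-1,1)$. In the disc, $0\le\re G_\beta(z)\le G_\beta(|z|)$ and $\re\nu\ge\re\mu$.

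\emph{(b)} For fixed $y>0$, $G_\beta(e^{-y/\beta})$ is decreasing in $\beta$. For fixed $\rho\in(0,1)$, so is $G_\beta(\rho)$.
\end{proposition}
\begin{proof}
(a) The integrand in \eqref{eq:G} is positive on $(-1,1)$. For $z=\rho e^{i\vartheta}$ we have $\partial_\vartheta\re G_\beta=-\tfrac12\im\nu$, and $\im\nu$ has the sign of $\im z$. Hence $0\le G_\beta(-\rho)\le\re G_\beta(z)\le G_\beta(\rho)$. Also,
\[
2(\re\nu)^2=|\nu^2|+\re\nu^2\ge|\mu^2|+\re\mu^2=2(\re\mu)^2 .
\]

(b) Let $\beta>1$. Differentiating \eqref{eq:Gclosed} at a fixed $z\in(0,1)$ gives
\begin{align*}
\partial_\beta G_\beta&=\ln\frac{(\mu+1)\sqrt{\beta^2-1}}{\beta\mu+\nu}=\artanh\frac1\mu-\artanh\frac v\mu,
\end{align*}
where $v=\nu/\beta\in(1,\mu)$. This is negative, which proves the second claim. At $z=e^{-y/\beta}$ we have $y/\beta=2\artanh(1/\mu)$, so
\[
\frac{d}{d\beta}G_\beta(e^{-y/\beta})=v\artanh\frac1\mu-\artanh\frac v\mu<0
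\]
by strict convexity of $\artanh$ on $[0,1)$. Continuity covers $\beta=1$.
\end{proof}

\begin{proposition}[Tail of a nonexplosive response]\label{prop:tail}
Let the plant be nonexplosive of order $n$. For $\beta\ge1$, an integer $N$ with $N+1>\beta n$, and $\rho\in(0,1)$,
\begin{equation}\label{eq:tail}
\sum_{j\ge0}f_{N+j}\,\rho^{2j}\le\frac{N}{N+1-\beta n}\;e^{2nG_\beta(\rho)}F_N .
\end{equation}
\end{proposition}
\begin{proof}
The number $f_j$ is the sum of the squared entries of $\Gamma^{1/2}A^j(\Sigma^w)^{1/2}$. It suffices to treat one entry $g_j$, so let $f_j=|g_j|^2$. By approximation and Fatou's lemma, we may assume that $A$ has distinct eigenvalues with $0<|\alpha_i|<1$. Then $g_j=\sum_{i=1}^na_i\alpha_i^j$. Put
\[
U(z)=\sum_i\frac{a_i}{1-\alpha_iz},\qquad U_N(z)=\sum_i\frac{a_i\alpha_i^N}{1-\alpha_iz}.
\]
The Taylor coefficients of $U_N$ are $g_{N+j}$, and $U-z^NU_N=\Pi:=\sum_{j<N}g_jz^j$. Define
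\[
\Psi(z)=\sum_iG_\beta(\alpha_iz),\qquad \mathcal B(z)=\prod_i\frac{1-\alpha_iz}{z-\bar\alpha_i},
\]
and $\varphi=U_Ne^{-\Psi}$. The functions $\Psi$ and $\varphi$ are analytic near the closed disc.

We work in $L^2$ of the circle $z=e^{i\vartheta}$ with normalized measure. There $|\mathcal B|=1$, so $\Omega=z^N\mathcal Be^{\Psi-\bar\Psi}$ is unimodular, and
\begin{equation}\label{eq:split}
\Omega\varphi=U\mathcal Be^{-\bar\Psi}-\chi,\qquad \chi:=\Pi\,\mathcal Be^{-\bar\Psi}.
\end{equation}
Let $D=1-i\partial_\vartheta$, which multiplies the $k$th Fourier coefficient by $k+1$. We bound $\langle D(\Omega\varphi),\Omega\varphi\rangle$ from both sides.

The functions $\mathcal B$ and $e^{-\bar\Psi}$ have only frequencies $k\le0$. The rational function $U\mathcal B$ has its poles inside the disc and vanishes at infinity, so it has only frequencies $k\le-1$. Hence the first term on the right of \eqref{eq:split} has only frequencies $k\le-1$, where $k+1\le0$. The function $\chi$ has only frequencies $k\le N-1$, and $\|\chi\|^2\le\|\Pi\|^2=F_N$ because $\re\Psi\ge0$. Therefore
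\[
\langle D(\Omega\varphi),\Omega\varphi\rangle\le\sum_{k=0}^{N-1}(k+1)|\hat\chi_k|^2\le NF_N .
\]

Next write $\Omega=e^{i\psi(\vartheta)}$. The argument of $\mathcal B$ has derivative $-\sum_i\re\mu(\alpha_iz)$. By \eqref{eq:G}, the function $2\im\Psi$ has derivative $\sum_i(\re\nu(\alpha_iz)-\beta)$. Proposition~\ref{prop:G}(a) thus gives $\psi'\ge N-\beta n$. Since $\varphi$ has only frequencies $k\ge0$,
\begin{align*}
\langle D(\Omega\varphi),\Omega\varphi\rangle&=\langle D\varphi,\varphi\rangle+\langle\psi'\varphi,\varphi\rangle\\
&\ge(N+1-\beta n)\|\varphi\|^2 .
\end{align*}

It follows that $\|\varphi\|^2\le NF_N/(N+1-\beta n)$. The left side of \eqref{eq:tail} is the mean of $|\varphi|^2e^{2\re\Psi}$ over $|z|=\rho$. On that circle $\re\Psi\le nG_\beta(\rho)$, and the mean of $|\varphi|^2$ is at most $\|\varphi\|^2$.
\end{proof}

The constant in our main results marks the window length at which the erasure probability balances this growth:
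\begin{equation}\label{eq:gamma}
\gamma(p)=\min\bigl\{\beta\ge1:\ 2G_\beta(\sqrt q)\le\beta\ell\bigr\}.
\end{equation}
At $\beta=1$ the condition reads $2\sqrt q\le1-\sqrt q$. Thus $\gamma(p)=1$ exactly when $p\ge8/9$. For smaller $p$, $\gamma(p)$ is the unique root of $2G_\beta(\sqrt q)=\beta\ell$.

To estimate it, put $y=\gamma\ell/2$, so that $\sqrt q=e^{-y/\gamma}$. By Proposition~\ref{prop:G}(b), with $\beta\to\infty$ and $\beta=1$,
\[
\arsinh\frac2y-\frac{\sqrt{y^2+4}-y}{2}\le G_\gamma(\sqrt q)\le\ln\frac2{1-e^{-y}} .
\]
The outer expressions decrease in $y$, and equal $y$ at $y=0.895\ldots$ and $y=\ln3$, respectively. Consequently,
\[
\max\{1,\,1.79/\ell\}\le\gamma(p)\le\max\{1,\,(\ln9)/\ell\},
\]
and in particular $0.8/p\le\gamma(p)\le2.2/p$.

\begin{theorem}[Schedule-free upper bound]\label{thm:upper}
For every $n\ge1$ and $p\in(0,1)$,
\begin{equation}\label{eq:upper}
\kappa_n(p)\le\gamma(p)(n+1)+\frac{\ln(n+1)}{\ell}+2 .
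\end{equation}
If $(n-3)\ell\ge(n+1)\ln9+\ln(n+1)$, then $\kappa_n(p)\le n$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:upper}.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Fix $p\in(0,1)$.

\emph{(a)} $\kappa_n^{\rm opt}(p)\ge n$ for every $n\ge1$.

\emph{(b)} $\kappa_n^{\rm opt}(p)\ge\gamma(p)n-O(\ln n)$.

\emph{(c)} For all large $n$, some nonexplosive problem of order $n$ has
\[
\frac{\bJ_p}{\bJ_1}\ge\gamma(p)n-O(\ln n),\qquad \frac{\Phi_p}{\bJ_1}=O(1/n).
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:lower}.

Together with \eqref{eq:order}, the two theorems show that \emph{each of $\kappa_n$, $\kappa_n^{\rm MPC}$ and $\kappa_n^{\rm opt}$ equals $\gamma(p)n+O(\ln n)$, and that for $p>8/9$ all three equal $n$ for every large $n$.} The last statement uses $\ell>\ln9$. For each fixed $n\ge4$, all three also equal $n$ once $p$ is close enough to one. The convergence $\bJ_p\to\bJ_1$ as $p\to1$ is therefore not uniform over plants.

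In the examples for (a) and (b), the floor is much larger than $\lambda$, and even the best causal scheduler must attempt at almost every step. In (c) the floor is negligible, so the plain ratio studied in \cite{HM} reaches the same constant. When the floor is small, acknowledgments can be very valuable. The next result shows that MPC may fail to exploit them.

The \emph{retransmission rule} with parameter $H$ stays idle for $H-1$ steps after time zero and after each delivery. It then attempts at every step until the next delivery. It never looks at the state. Let $\bJ_p^{\rm ret}$ be its average cost.

\begin{theorem}[Limit of receding-horizon scheduling]\label{thm:mpc}
Fix $p\in(0,1)$. For all large $n$ there are a nonexplosive problem of order $n$ and a parameter $H$ such that, under any tie-breaking,
\begin{equation}\label{eq:mpc}
\bJ_p^{\rm MPC}\ge\frac{n}{400\ln n}\,\bJ_p^{\rm ret},\qquad
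\bJ_p^{\rm MPC}\ge\frac{n}{400\,p\ln n}\,\bJ_1 .
\end{equation}
Along this family, $\Phi_p/\bJ_p^{\rm MPC}\to0$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:mpc}.

The program \eqref{eq:program} assumes that no future acknowledgment will be used, so it plans many attempts. Moving the first of them to the present is then almost free, and a small fluctuation in an unimportant mode triggers it. This repeats shortly after every delivery. The constant $400$ is not optimized. By Theorem~\ref{thm:upper}, the second inequality in \eqref{eq:mpc} is tight up to a factor $O(\ln n)$.

\begin{remark}[Finite horizons]\label{rem:compare}
Let $J_p^\star$ be the minimum of \eqref{eq:program} at $k=0$. The schedules in Appendix~\ref{app:upper} cost at most $T$ times their stated bounds, and $T\bJ_1\le J_1^\star+\lambda$. Hence, for every $T$,
\[
J_p^\star\le T\Phi_p+\bar\kappa\,(J_1^\star+\lambda),
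\]
where $\bar\kappa$ is the right side of \eqref{eq:upper}. By comparison, the upper bound on $J_p^\star/J_1^\star$ in \cite[Thm.~2]{HM} is $1+qW/J_1^\star$. Here $W$ is the total weight $f_{t-\tau}$ of the intervals that contain an attempt of the lossless optimizer. For a single integrator, $W$ has order $T^2$ and $J_1^\star$ has order $T$, so that bound diverges. \hfill$\blacktriangle$
\end{remark}

\begin{remark}[Role of the spectral radius]
For a scalar plant with $f_j=a^{2j}$ and $1<a^2<1/q$, \eqref{eq:jensen} gives $\bJ_p\ge\lambda\ln(a^2)/\ell$. Proposition~\ref{prop:avg}(a) gives $\bJ_1=o(\lambda)$ as $\lambda\to\infty$. The one-shot price over unstable plants is thus infinite already at $n=1$. Conversely, the proof of Theorem~\ref{thm:lower} uses only $\Phi_p$ and $F_N$, which vary continuously when $A$ is multiplied by a factor just below one. That theorem therefore also holds within the class of strictly stable plants. \hfill$\blacktriangle$
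\end{remark}

\section{Numerical Example}\label{sec:example}
Table~\ref{tab:gamma} lists values of \eqref{eq:gamma}. The experiment in \cite{HM} uses $n=4$ and $p=0.7$. At these values, Theorem~\ref{thm:upper} gives $\bJ_p\le\Phi_p+11.2\,\bJ_1$ for every nonexplosive plant and every $\lambda$.

\begin{table}[h]
\centering
\caption{Worst-case price per state dimension.}\label{tab:gamma}
\begin{tabular}{lccccc}
\toprule
$p$ & $0.1$ & $0.5$ & $0.7$ & $0.8$ & $\ge8/9$\\
\midrule
$\gamma(p)$ & $17.0$ & $2.63$ & $1.57$ & $1.23$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

For a lower bound at the same values, apply Proposition~\ref{prop:real} to the cubic with $g(0),\dots,g(3)=-1,3,-3,1$. Its next values are $35,119,273,517,\dots$. Take $\lambda=700$. The best lossless period is $5$, which gives $\bJ_1=150$.

The first eleven terms of $\ell\sum_j(j+1)q^{j+1}f_j$ sum to more than $780$. The convex function in \eqref{eq:jensen} is therefore minimized at $r=1$, and $\bJ_p=\Phi_p+700$ with $\Phi_p\approx90$. Thus $\kappa_4(0.7)\ge14/3$, whereas counting retransmissions alone would suggest $1/p\approx1.43$.

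\section{CONCLUSIONS}\label{sec:conclusion}
For nonexplosive plants under the stationary certainty-equivalent controller, the worst-case price of packet loss above the floor is $\gamma(p)n+O(\ln n)$. It is exactly $n$ when $p>8/9$ and $n$ is large. Fixed schedules meet this bound, and no causal scheduler improves its leading term. On other plants in the class, the receding-horizon scheduler of \cite{HM} is a factor $\Omega(n/\ln n)$ worse than retransmission. We have not determined whether the logarithm in that factor is necessary. Controllers that infer the state from silence are also outside our analysis.

\begin{thebibliography}{99}
\bibitem{heemels} W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in \emph{Proc. IEEE CDC}, pp.~3270--3285, 2012.
\bibitem{molin} A.~Molin and S.~Hirche, ``On the optimality of certainty equivalence for event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~2, pp.~470--474, 2013.
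\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{leong} A.~S. Leong, S.~Dey, and D.~E. Quevedo, ``Sensor scheduling in variance based event triggered estimation with packet drops,'' arXiv:1511.04792, 2015.
\bibitem{etcibasi} A.~Y. Etcibasi, C.~E. Koksal, and E.~Ekici, ``When mean age is not enough: Distribution-aware scheduling for networked LQR control,'' arXiv:2606.04361, 2026.
\bibitem{HM} Z.~Hashemi and D.~Maity, ``Linear reformulation of event-triggered LQG control under unreliable communication,'' arXiv:2604.06060, 2026.
\bibitem{HM0} Z.~Hashemi and D.~Maity, ``A linear programming framework for optimal event-triggered LQG control,'' \emph{IEEE Control Syst. Lett.}, vol.~9, pp.~2783--2788, 2025.
\bibitem{turan} P.~Tur\'an, \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
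\bibitem{chenprice} X.~Chen and E.~Price, ``Estimating the frequency of a clustered signal,'' arXiv:1904.13043, 2019.
\bibitem{zhang} R.~Zhang, ``Optimal extrapolation bounds for sparse Fourier sums,'' arXiv:2607.10501, 2026.
\bibitem{lsv} M.~Lachance, E.~B. Saff, and R.~S. Varga, ``Inequalities for polynomials with a prescribed zero,'' \emph{Math. Z.}, vol.~168, 1979.
\bibitem{mp} N.~Makarov and A.~Poltoratski, ``Beurling--Malliavin theory for Toeplitz kernels,'' \emph{Invent. Math.}, vol.~180, 2010.
\bibitem{bertsekas} D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol.~I, 3rd~ed. Athena Scientific, 2005.
\bibitem{hajek} B.~Hajek, ``Extremal splittings of point processes,'' \emph{Math. Oper. Res.}, vol.~10, no.~4, 1985.
\bibitem{kls} R.~Koekoek, P.~A. Lesky, and R.~F. Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.
\end{thebibliography}

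\appendices
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
If $\bJ_p\le\bJ_1$, there is nothing to prove. Otherwise take $h$ from \eqref{eq:h}. Attempting at every step gives
\begin{equation}\label{eq:short}
\bJ_p\le\Phi_p+h\bJ_1 .
\end{equation}
For large $h$ we use a second bound. Suppose $h\ge n+1$ and $0<K\le h$, and set
\[
N=h-1,\quad\beta=\frac h{n+1},\quad r=\frac Kh,\quad\rho=q^{r/2}.
\]
Then $N/(N+1-\beta n)\le n+1$ and $r(N+1)=K$. Combining \eqref{eq:h}, \eqref{eq:balanced} and \eqref{eq:tail} yields
\begin{equation}\label{eq:long}
\bJ_p\le\Bigl(K+1+(n+1)\,q^{K-1}e^{2nG_\beta(\rho)}\Bigr)\bJ_1 .
\end{equation}

\emph{General bound:} Let $K=\gamma(n+1)+\ln(n+1)/\ell$. If $h\le K$, use \eqref{eq:short}. If $h>K$, then $\beta>\gamma$ and $\rho\le e^{-\gamma\ell/(2\beta)}$. Proposition~\ref{prop:G} and \eqref{eq:gamma} give
\[
G_\beta(\rho)\le G_\beta\bigl(e^{-\gamma\ell/(2\beta)}\bigr)\le G_\gamma(\sqrt q)\le\gamma\ell/2 .
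\]
The last term in the parentheses of \eqref{eq:long} is then at most $(n+1)q^{K-1-\gamma n}=q^{\gamma-1}\le1$. Hence $\bJ_p\le(K+2)\bJ_1$, which proves \eqref{eq:upper}.

\emph{Reliable channels:} Let $K=1+\bigl((n+1)\ln9+\ln(n+1)\bigr)/\ell$. The hypothesis says that $K\le n-2$. If $h\le n$, use \eqref{eq:short}. If $h\ge n+1$, then $\rho\le3^{-1/\beta}$, so $G_\beta(\rho)\le G_1(1/3)=\ln3$. The last term in the parentheses of \eqref{eq:long} is at most $1/9$, and $\bJ_p\le n\bJ_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
All examples have $f_j=g(j)^2$ for a polynomial $g$ of degree $m=n-1$. They exist by Proposition~\ref{prop:real}.

\emph{Part (a):} Take $\lambda=1$ and $g(j)=a\binom jm$. Then $F_m=0$, so $\bJ_1\le1/n$. As $a\to\infty$ we have $\Phi_p\to\infty$, and \eqref{eq:causal} gives $\bJ_p^{\rm opt}-\Phi_p\ge1-o(1)$.

\emph{A polynomial with a large tail:} We first show that the exponent in \eqref{eq:tail} is attained. Fix $\rho\in(0,1)$ and a compact interval $I\subset(1,\infty)$. We claim that there is a constant $c_0$ with the following property. If $m$ is large and $\beta=N/m\in I$, some real polynomial $g$ of degree $m$ satisfies
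\begin{equation}\label{eq:sharp}
\sum_{j\ge0}g(N+j)^2\rho^{2j}\ge m^{-c_0}e^{2mG_\beta(\rho)}F_N .
\end{equation}

We use the discrete Chebyshev polynomial, which is the Hahn polynomial with both weight parameters zero \cite[Sec.~9.5]{kls}:
\[
\mathcal Q(t)=\sum_{i=0}^m(-1)^ib_i\binom ti,\qquad
b_i=\frac{\binom mi\binom{m+i}i}{\binom{N-1}i}.
\]
Let $g(j)=\mathcal Q(N-1-j)$. The classical norm formula is
\[
F_N=\sum_{t=0}^{N-1}\mathcal Q(t)^2=\frac{(N+m)!\,(N-m-1)!}{(2m+1)\,((N-1)!)^2}.
\]
Since $\binom{-1-j}i=(-1)^i\binom{j+i}i$, for $y\in[0,1)$ we have
\begin{equation}\label{eq:gen}
\sum_{j\ge0}g(N+j)\,y^j=\sum_{i=0}^m\frac{b_i}{(1-y)^{i+1}} .
\end{equation}

All terms on the right are positive. Keep only the term $i=\lfloor\sigma m\rfloor$, where $\sigma$ is the root in $(0,1)$ of $y\sigma^2+\beta(1-y)\sigma=1$. For $y\le\rho$ and $\beta\in I$, this root stays in a compact subset of $(0,1)$. Write $\eta(t)=t\ln t$. By Stirling's formula, the chosen term equals $\sqrt{F_N}\,e^{m\Lambda+O(\ln m)}$, uniformly in $y$ and $\beta$, where
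\begin{align*}
\Lambda={}&\eta(1+\sigma)+\eta(\beta-\sigma)-\eta(1-\sigma)-\eta(\sigma)\\
&-\tfrac12\eta(\beta+1)-\tfrac12\eta(\beta-1)-\sigma\ln(1-y).
\end{align*}
The equation defining $\sigma$ is $\partial_\sigma\Lambda=0$. Therefore
\[
\frac{d\Lambda}{dy}=\frac{\sigma}{1-y}=\frac{\nu(y)-\beta}{2y}=G_\beta'(y).
\]
At $y=0$ we have $\sigma=1/\beta$. There both $\Lambda$ and \eqref{eq:Gclosed} equal $\frac12\eta(\beta+1)+\frac12\eta(\beta-1)-\eta(\beta)$. Hence $\Lambda=G_\beta(y)$.

Now take $y=\rho(1-1/m)$, so that $G_\beta(y)=G_\beta(\rho)-O(1/m)$. By Cauchy--Schwarz, the square of \eqref{eq:gen} is at most $m$ times the left side of \eqref{eq:sharp}. This proves the claim.

\emph{Choice of the window:} For all large $n$ there are $g$ and $N$ with
\begin{equation}\label{eq:choice}
N=\gamma n-O(\ln n),\qquad\Phi_p>0,\qquad\Phi_p\ge n^4F_N .
\end{equation}
If $\gamma=1$, take $g(j)=\binom jm$ and $N=m$. If $\gamma>1$, apply \eqref{eq:sharp} with $\rho=\sqrt q$, $I=[(1+\gamma)/2,\gamma]$ and
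\[
N=\bigl\lfloor\gamma m-(c_0+5)(\ln m)/\ell\bigr\rfloor .
\]
Since $\beta\le\gamma$, Proposition~\ref{prop:G}(b) gives $2G_\beta(\sqrt q)\ge2G_\gamma(\sqrt q)=\gamma\ell$. Thus
\[
\Phi_p\ge q^{N+1}m^{-c_0}e^{\gamma\ell m}F_N\ge q\,m^5F_N,
\]
and \eqref{eq:choice} follows.

\emph{Part (b):} Take $\lambda=\Phi_p/n^2$. Then $F_N\le\lambda/n^2$, so Proposition~\ref{prop:avg}(a) gives
\begin{equation}\label{eq:J1small}
\bJ_1\le\lambda\Bigl(\frac1{N+1}+\frac1{n^2}\Bigr).
\end{equation}
By \eqref{eq:causal}, $\bJ_p^{\rm opt}-\Phi_p\ge\lambda(1-O(1/n))$. The ratio is at least $N-O(1)$.

\emph{Part (c):} Take $\lambda=n^2\Phi_p$ instead. Inequality \eqref{eq:J1small} still holds. Put $\epsilon_n=\ln(2n^2)/(\ell(N+1))$. For $r\le1-\epsilon_n$,
\[
\sum_{j\ge N}q^{r(j+1)}f_j\ge q^{-\epsilon_n(N+1)}(\Phi_p-F_N)\ge\lambda .
\]
For larger $r$, the term $\lambda r$ alone is at least $(1-\epsilon_n)\lambda$. So \eqref{eq:jensen} gives $\bJ_p\ge(1-\epsilon_n)\lambda$, and $\bJ_p/\bJ_1\ge N-O(\ln n)$. Finally, Theorem~\ref{thm:upper} forces $\bJ_1=\Omega(\lambda/n)$, so $\Phi_p/\bJ_1=O(1/n)$.
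\end{proof}

\section{Proof of Theorem~\ref{thm:mpc}}\label{app:mpc}
\begin{proof}
Let $\lambda=1$, $m=n-2$, $H=\lceil2m/\ell\rceil$, $\varepsilon=H^{-2}$, and
\[
g(j)=\Bigl(\frac{H+j}{3H}\Bigr)^m .
\]
Let $(A_1,C_1,b)$ be the realization of $g$ in Proposition~\ref{prop:real}. Set $A=\operatorname{diag}(A_1,\frac12)$, $C=\operatorname{diag}(C_1,1)$ and $\Sigma^w=\operatorname{diag}(bb^\top,\varepsilon)$. By that proposition we may take $\Gamma=C^\top C$. Then $f_j=g(j)^2+\varepsilon4^{-j}$. All $o(\cdot)$ terms below are uniform in $T$ and in the history.

\emph{Cost of retransmission:} Write $d_j=\max\{j-H,0\}$. Since $m/H\le\ell/2$, we have $g(j)^2\le(2/3)^{2m}q^{-d_j/2}$. Hence
\begin{equation}\label{eq:small}
\sum_{j\ge0}q^{d_j}f_j\le\Bigl(\frac23\Bigr)^{2m}\Bigl(H+\frac1{1-\sqrt q}\Bigr)+\frac{4\varepsilon}3=o(1/H).
\end{equation}
If the rule has no delivery in $[t-j,t]$, it attempted and failed at the last $d_j$ steps of that interval. This has probability at most $q^{d_j}$. The rule is independent of the noise, so \eqref{eq:small} bounds its estimation cost per step. It also bounds $\Phi_p$ and $F_{H-1}$.

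For any causal scheduler, the expected number of deliveries is $p$ times the expected number of attempts. The deliveries of this rule are at least $H$ steps apart. With Proposition~\ref{prop:avg}(a), we obtain
\begin{equation}\label{eq:ret}
\bJ_p^{\rm ret}\le\frac{1+o(1)}{pH},\quad\bJ_1\le\frac{1+o(1)}H,\quad\Phi_p=o(1/H).
\end{equation}

\emph{A condition that forces an attempt:} Write $e_k^s=(e',y)$, with $y$ scalar, and let $\xi_j=C_1A_1^je'$. Then $\|A^je_k^s\|_\Gamma^2=\xi_j^2+4^{-j}y^2$. We claim that, for large $m$ and $k+5H+1<T$, every minimizer of \eqref{eq:program} has $\theta_k=1$ whenever
\begin{equation}\label{eq:trigger}
y^2>2\varepsilon\quad\text{and}\quad|\xi_j|\ge H^2g(j)\ \text{ for }0\le j<30H .
\end{equation}

Suppose some minimizer has $\theta_k=0$, and put $\bar c_j=c_{k+j,k}$. Sums over $j$ are restricted to $k+j<T$. Adding an attempt at an idle step costs $1$ and multiplies by $q$ every error term whose interval contains that step. By optimality, those terms sum to at most $1/p$. At step $k$ this gives
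\begin{equation}\label{eq:resid}
\sum_j\xi_j^2q^{\bar c_j}\le1/p .
\end{equation}

Next consider an interval $[\tau,\tau+5H]\subset[k+1,T-1]$ with $c$ attempts. Its weight is $f_{5H}\ge4^m$. If it has an idle step, then $q^c\le4^{-m}/p$. If it has none, then $q^c\le q^{5H}\le e^{-10m}$. In both cases $q^c\le3^{-m}$ for large $m$. Thus the plan contains an attempt, and
\begin{equation}\label{eq:dense}
q^{\bar c_j}\le3^{-m\lfloor j/(6H)\rfloor}.
\end{equation}

Let $s>k$ be the first attempt, and move it to time $k$. No term with $\tau=k$ increases, and the term $t=\tau=k$ falls by at least $py^2$. The only other terms that change have $k<\tau\le s\le t$. Each of them increases by $(p/q)f_{t-\tau}\,q^{\bar c_{t-k}}$, where $\bar c_{t-k}\ge1$.

At most $i+1$ of these intervals have $t-\tau=i$. The scalar mode therefore adds at most $p\varepsilon\sum_i(i+1)4^{-i}=16p\varepsilon/9$. For $t=k+j$ there are at most $j$ values of $\tau$, and $g$ is increasing. Optimality of the plan thus implies
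\begin{equation}\label{eq:exchange}
y^2\le\frac{16\varepsilon}9+\frac1q\sum_jj\,g(j)^2q^{\bar c_j}.
\end{equation}

By \eqref{eq:trigger} and \eqref{eq:resid}, the terms with $j<30H$ sum to at most $30/(pH^3)=o(\varepsilon)$. For $6Hi\le j<6H(i+1)$ we have $g(j)\le(2i+3)^m$. By \eqref{eq:dense}, the remaining terms sum to at most
\[
36H^2\sum_{i\ge5}(i+1)\bigl[(2i+3)^23^{-i}\bigr]^m .
\]
The bracket is at most $0.7\cdot2^{5-i}$, so this is also $o(\varepsilon)$. Then \eqref{eq:exchange} contradicts $y^2>2\varepsilon$, and the claim holds.

\emph{The condition occurs soon:} Let $a=\lceil160(H/m)\ln H\rceil$. Then $a\to\infty$ and $a=o(H)$. For large $m$ and $0\le j<30H$,
\[
\frac{g(j+a)}{g(j)}\ge\Bigl(1+\frac a{31H}\Bigr)^m\ge H^5 .
\]
Fix a block $(k_0,k_0+2a]$ with $k_0+2a+5H+1<T$, and condition on the history through time $k_0$. Let $\tilde e_k$ be the value that $e_k^s$ would take with no delivery after $k_0$. Define $\tilde\xi_j$ and $\tilde y$ from $\tilde e_k$ as above.

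For $k\in(k_0+a,k_0+2a]$, each $\tilde\xi_j$ is Gaussian. The contribution of $w_{k_0}$ alone makes its standard deviation at least $g(j+a)$. Hence
\[
\Pr\bigl(|\tilde\xi_j|<H^2g(j)\bigr)\le H^{-3},\qquad 0\le j<30H .
\]
By a union bound, the second condition in \eqref{eq:trigger} holds at all these $k$, except with probability at most $30a/H^2=o(1)$.

At each such $k$, given the past, the event $\{\tilde y^2>2\varepsilon,\ \delta_k=1\}$ has probability at least $p\Pr(|Z|>\sqrt2)\ge p/7$, where $Z\sim\mathcal N(0,1)$. It therefore occurs at some such $k$, except with probability at most $(1-p/7)^a=o(1)$. At that time, either a delivery has already occurred in the block, or $e_k^s=\tilde e_k$ and MPC attempts and succeeds.

Each block thus contains a delivery with probability $1-o(1)$. Summing over disjoint blocks and converting deliveries to attempts gives
\[
\bJ_p^{\rm MPC}\ge\frac{1-o(1)}{2ap}.
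\]
Since $H/(2a)=(1+o(1))\,n/(320\ln n)$, comparison with \eqref{eq:ret} proves \eqref{eq:mpc} and shows that $\Phi_p/\bJ_p^{\rm MPC}\to0$.
\end{proof}

\end{document}
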